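# Strong coupling limits of massive Nosé–Hoover thermostats in the "middle" scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

The Andersen and Langevin thermostats freeze the configuration when their coupling becomes infinitely strong. We ask what the massive Nosé–Hoover chain does when its time constant $\tau$ and the time interval $\Delta t$ of the "middle" scheme both tend to zero. We take an exact thermostat step, a $C^2$ potential bounded below, an initial law with a density, and a finite time horizon.

If the auxiliary momenta receive Langevin noise of any fixed positive strength, the trajectory converges in law to the Zig-Zag process. This holds for every dimension, chain length and ratio $\Delta t/\tau$. For the noiseless chain of length one, with $\Delta t/\tau$ bounded, the limit is instead a Hamiltonian flow with an explicit new kinetic energy, so the thermostat no longer thermalizes. Both limits also hold for the continuous-time equations. For longer noiseless chains we do not identify the limit, but we prove that their equilibrium motion in continuous time stays ballistic at short times, uniformly in $\tau$.

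For the one-dimensional harmonic oscillator, the Zig-Zag limit has potential energy correlation time $1/\omega$. Langevin dynamics attains this value only at its optimal friction.

## I. Introduction

Zhang, Liu, Chen, Zheng, Yan and Liu [1] placed the Andersen thermostat, Langevin dynamics and the Nosé–Hoover chain (NHC) [2] in a single integrator, the "middle" scheme, and found that the three perform comparably. Their supplementary material points to a difference. Every system tested there has an optimal collision frequency and an optimal friction, but no optimal NHC time constant is listed for the neon cluster. They also tie this constant to the time interval through the guideline $\tau\ge20\Delta t$.

This raises a question. If $\Delta t$ is refined with $\tau=20\Delta t$, the coupling becomes infinitely strong. What dynamics does the scheme then converge to? For the two stochastic thermostats, infinite coupling gives no motion at all on a fixed time interval. We consider the "massive" NHC used in Ref. [1], with one chain for each degree of freedom.

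Hijazi, Wilkins and Ceriotti [3] noted that Nosé–Hoover thermostats degrade gently at strong coupling, and traced the sluggishness of Langevin dynamics to momentum reversals caused by the thermostat. We owe this qualitative mechanism to them. The fast oscillation of a single Nosé–Hoover thermostat is known to be that of a Toda oscillator [4]. The rigorous averaging and invariant-torus results of Refs. [5, 6] concern weak coupling or high temperature. Noise on the auxiliary momentum was introduced in Refs. [7, 8], and a different limit of that model, leading to a Langevin equation, was taken in Ref. [9].

The Zig-Zag process comes from rejection-free Monte Carlo [10, 11]. The closest theorem we know is due to Nishimura, Zhang and Suchard [12]. They obtain this process from Hamiltonian dynamics with Laplace-distributed momenta whose magnitudes are resampled independently at short intervals. There the speeds are constant from the outset, and the reversal probability can be read off from one step. In an NHC the momenta are Gaussian and are never resampled, the auxiliary variables carry memory, and the thermostat degenerates exactly where reversals occur. Neither of the two limits below appears to have been identified before.

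Section II recalls the thermostat and the scheme. Section III states the results and Section IV proves them, with three technical arguments deferred to the appendices. Section V treats the harmonic and quartic models of Ref. [1], and Section VI concludes.

## II. The Nosé–Hoover chain in the "middle" scheme

We use unit masses and $\beta=1$. The potential $U\in C^2(\mathbb R^d)$ is bounded below, and $F=-\nabla U$.

### 1. The thermostat

Take all thermostat masses equal to $\tau^2$, as in Eq. (19) of Ref. [1], and put $\xi_j=p_{\eta_j}/\tau$. One chain of length $M$ has state $y=(p,\xi_1,\dots,\xi_M)$. In the thermostat time $u=t/\tau$ it obeys

$$
dp=-\xi_1p\,du,\qquad d\xi_j=b_j(y)\,du+\sqrt{2\gamma}\,dB_j,\qquad b_j=\xi_{j-1}^2-1-\xi_j\xi_{j+1}-\gamma\xi_j, \tag{1}
$$

where $\xi_0=p$, $\xi_{M+1}=0$, and the $B_j$ are independent Brownian motions. The case $\gamma=0$ is the usual NHC. For $M=1$ and $\gamma>0$ it is the Nosé–Hoover–Langevin thermostat [7, 8]. The physical momentum never receives noise.

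The inner product of $y$ with the drift is $-\sum_j\xi_j-\gamma|\xi|^2$, so solutions are global. Let $K_u$ be the transition kernel of Eq. (1). It preserves the standard Gaussian measure $m$ and the sign $\theta=\operatorname{sign}p$. We write $m_\pm$ for $m$ conditioned on $\theta=\pm1$, and

$$v=\int|p|\,dm=\sqrt{2/\pi}.$$

The *equations of motion* consist of $\dot x=p$, the force $F_i(x)$ acting on $p^i$, and an independent copy of Eq. (1), run at speed $1/\tau$, for each coordinate $i$.

### 2. The scheme

Put $h=\Delta t$ and $s=h/\tau$. Let $y_n$ be the state of all the chains on entering the thermostat in step $n$. After merging consecutive half kicks, the "middle" scheme reads

$$
y_n'\sim K_s^{\otimes d}(y_n,\cdot),\qquad x_{n+1}=x_n+\tfrac h2(p_n+p_n'),\qquad p_{n+1}=p_n'+hF(x_{n+1}),\qquad \xi_{n+1}=\xi_n'. \tag{2}
$$

As in the analysis of Ref. [1], the thermostat step is exact. The initial state $(x(0),y(0))$ has a fixed law with a Lebesgue density, and $p_0=p(0)+\frac h2F(x(0))$. Trajectories are interpolated linearly, and convergence means convergence in law in the uniform norm on a fixed interval $[0,T]$.

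## III. Behavior at strong coupling

### 1. Chains with noise

The Zig-Zag process with speed $v$ has state $(x,\theta)\in\mathbb R^d\times\{\pm1\}^d$ and evolves by

$$
\dot x_i=v\theta_i,\qquad \theta_i\to-\theta_i\ \text{ at rate }\ v\,(\theta_i\partial_iU(x))_+ . \tag{3}
$$

It leaves $e^{-U}dx$ invariant, with independent uniform signs.

**Theorem 1.** *Let $\gamma>0$ and $M\ge1$ be fixed. As $h,\tau\to0$ in any manner, the position trajectory of Eq. (2) converges to that of Eq. (3), started from $(x(0),\operatorname{sign}p(0))$. The same holds for the equations of motion as $\tau\to0$.*

The limit depends on none of $\gamma$, $M$ or $h/\tau$. In physical units, coordinate $i$ moves at the constant speed $\sqrt{2k_BT/\pi m_i}$ and reverses only when moving uphill.

### 2. The noiseless chain of length one

For $\gamma=0$ and $M=1$, Eq. (1) conserves

$$I(y)=p\,e^{-(p^2+\xi^2)/2}\in[-a_*,a_*],\qquad a_*=e^{-1/2}.$$

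Let $w$ be the density of $I$ under $m$. For $|a|<a_*$ define

$$
J(a)=\frac1{2\pi}\int_0^\infty\big(te^{-t}-a^2\big)_+^{1/2}dt,\qquad P(a)=\int_0^a\frac{w}{J},\qquad \kappa(P(a))=-\log J(a). \tag{4}
$$

We show below that $P$ maps $(-a_*,a_*)$ onto $\mathbb R$. The function $\kappa$ is even, 1-Lipschitz and smooth away from zero, and $\kappa'\to\pm1$ at $\pm\infty$. We set $\kappa'(0)=0$.

**Theorem 2.** *Let $\gamma=0$ and $M=1$, and put $P_i=P(I(y^i))$. As $h,\tau\to0$ with $h/\tau$ bounded, the trajectory $(x,P)$ of Eq. (2) converges to the solution of*

$$
\dot x_i=\kappa'(P_i),\qquad \dot P_i=F_i(x). \tag{5}
$$

*This solution exists and is unique for almost every initial condition, and it conserves $U(x)+\sum_i\kappa(P_i)$. The same holds for the equations of motion as $\tau\to0$.*

Since $\kappa\ge\kappa(0)$, the limit never leaves a sublevel set of $U$ determined by its initial state. This is true in every dimension, however chaotic the Newtonian dynamics may be. By Theorem 1, the limits $\gamma\to0$ and $\tau\to0$ do not commute.

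### 3. Chains of any length

**Proposition 3.** *Suppose that $e^{-U}$ and $|F_i|e^{-U}$ are integrable, and start the equations of motion in equilibrium. For all $\tau>0$, $\gamma\ge0$, $M\ge1$ and $t>0$,*

$$
vt-(2\pi)^{-1/4}\langle|F_i|\rangle^{1/2}\,t^{3/2}\ \le\ \mathbb E|x_i(t)-x_i(0)|\ \le\ vt .
$$

*Proof.* The upper bound follows from $\mathbb E|p^i|=v$. Let $A$ be the event that the $C^1$ function $p^i$ takes both signs on $[0,t]$. On $A$, the integral of $|\dot p^i|\,1_{|p^i|<\eta}$ over $[0,t]$ is at least $2\eta$ for small $\eta$. Since $\dot p^i=F_i-\xi_1^ip^i/\tau$, Fatou's lemma gives Rice's bound $\mathbb P(A)\le t\langle|F_i|\rangle/\sqrt{2\pi}$. Off $A$, the displacement has modulus $\int_0^t|p^i|$. By the Cauchy–Schwarz inequality its mean is therefore at least $vt-t\,\mathbb P(A)^{1/2}$. ∎

## IV. Analysis of the limits

### 1. Reductions and a density bound

Approximating in total variation, we may assume that the initial density is bounded and compactly supported. Both limits have bounded speed, so they stay in a fixed ball up to time $T$. We may therefore modify $U$ outside a larger ball so that $\nabla U$ and $\nabla^2U$ are bounded and $e^{-U}$ is integrable.

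It suffices to treat the scheme. For fixed $\tau$, the splitting converges to the equations of motion as $h\to0$, so the continuous-time statements follow by choosing $h=h(\tau)$ small enough. Constants $C$ do not depend on $h$ or $\tau$.

Let $\mu\propto e^{-U}dx\otimes m^{\otimes d}$. Put $q_n=x_n+\frac h2p_n$, and let $\sigma$ be the first $n$ with $|p_n|>h^{-1/4}$.

**Lemma 4.** *We have $\mathbb P(\sigma\le(T+1)/h)\to0$. For $n\le(T+1)/h$ and $\varphi\ge0$,*

$$\mathbb E[\varphi(q_n,y_n);\,\sigma>n]\le C\mu(\varphi).$$

*Proof.* The bound holds at $n=0$, and the thermostat step preserves $\mu$. The map $(q_n,p_n')\mapsto(q_{n+1},p_{n+1})$ preserves volume. It changes $U+|p|^2/2$ by

$$U(q_{n+1})-U(q_n)+F(x_{n+1})\cdot(q_{n+1}-q_n).$$

By Taylor expansion at $x_{n+1}$, this is $O(h^{3/2})$ when $\sigma>n+1$. Each step thus multiplies the density bound by at most $e^{Ch^{3/2}}$. It follows also that $\mathbb P(\sigma=n+1)\le C\mu(|p|>h^{-1/4}-Ch)$, and the sum of these probabilities tends to zero. ∎

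Put $X_n=x_0+h\sum_{k<n}p_k$. Eq. (2) gives $x_n-X_n=\frac h2(p_n-p_0)+O(h)$. Together with Lemma 4, this yields

$$
|x_n-X_n|\le Ch^{3/4}\quad(n<\sigma),\qquad 
\mathbb E\Big(h\sum_{n\le k<n'}|p_k|\,1_{\sigma>k}\Big)^4\le C\big((n'-n)h\big)^4. \tag{6}
$$

In particular, the position trajectories are tight.

### 2. Averaging over the thermostat

**Lemma 5.** *If $\gamma>0$ and $p\ne0$, then $r_u(y)=\|K_u(y,\cdot)-m_{\theta(y)}\|_{\rm TV}$ decreases to zero as $u\to\infty$.*

The proof is in Appendix A.

In the setting of Theorem 1, let $\bar g$ denote the conditional mean of $g$ under $m$ given $\theta$. Thus $\bar p=v\theta$. In the setting of Theorem 2, let $\bar g$ be the conditional mean given $I$.

**Lemma 6.** *In either setting, let one chain $y_n$ alternate thermostat steps $K_s$ with kicks $hf_n$, where $f_n$ is adapted and $|f_n|\le C$. Let $\sigma$ be a stopping time with $\mathbb P(\sigma\le T/h)\to0$. Suppose that the laws of $y_n$ on $\{\sigma>n\}$ have uniformly integrable $m$-densities and bounded second moments. If $g=p$, or if $g$ is bounded and continuous on $\{p\neq0\}$, then*

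$$\max_{n\le T/h}\Big|h\sum_{k<n}(g-\bar g)(y_k)\Big|\to0\quad\text{in probability}.$$

The proof is in Appendix B.

### 3. A constant force

Averaging fixes the speed but does not describe the reversals, which are rare events. Their law follows from a work identity of Jarzynski's type [13], which reduces the problem to Lemma 6.

**Lemma 7.** *Let $\gamma>0$. Start one chain from $m_\theta$, and apply a constant force $f$ that converges to $f_\infty$ as $h,\tau\to0$. For $n\le T/h$, the relative entropy of $y_n$ with respect to $m$ is bounded, and Lemma 6 applies. The sign reverses at most once. The reversal time converges in law to an exponential variable of rate $v(-\theta f_\infty)_+$, where rate zero means no reversal.*

*Proof.* Let $H$ denote the relative entropy, initially $\log2$. The thermostat does not increase it. A kick adds $hf\,\mathbb Ep+h^2f^2/2$, and $|\mathbb Ep|\le\sqrt{2H}$. Hence $\sqrt{2H}$ increases by at most $h|f|$ per step. Bounded entropy gives uniform integrability and bounded second moments, so Lemma 6 applies with $\sigma=\infty$.

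Only a kick can change the sign, and only toward the sign of $f$. By symmetry it remains to treat $\theta=1$ and $f<0$. Put $\eta=h|f|$, let $N$ be the first $n$ with $p_n\le0$, and define the work

$$W_n=\eta\sum_{k=1}^n(p_k+\eta/2).$$

A translation of the Gaussian gives

$$\int_{p>\eta}e^{\eta p-\eta^2/2}\,\varphi(p-\eta,\xi)\,dm_+=m_+(\varphi).$$

Since $K_s$ preserves $m_+$, induction on $n$ gives the exact identity

$$
\mathbb E\big[e^{W_n}\varphi(y_n);\,N>n\big]=m_+(\varphi). \tag{7}
$$

On $\{N>n\}$ we have $W_n\ge0$. Thus the law of $y_k$ on $\{N>k\}$ is at most $m_+$. By Jensen's inequality,

$$
\mathbb E[e^{2W_n};N>n]\le\frac1n\sum_{k=1}^n\mathbb E\big[e^{2n\eta(p_k+\eta/2)};N>k\big]\le m_+\big(e^{2n\eta(p+\eta/2)}\big)\le C .
$$

Let $nh\to t$. By Lemma 6, $(W_n-v|f_\infty|t)\,1_{N>n}\to0$ in probability. The last bound supplies uniform integrability, so Eq. (7) with $\varphi=1$ gives $\mathbb P(N>n)\to e^{-v|f_\infty|t}$. ∎

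### 4. A general system with noise: proof of Theorem 1

Group the steps into *cells* of $\lceil1/s\rceil$ steps. A cell lasts a physical time $\varepsilon\le h+\tau$ and a thermostat time $D\ge1$. If $s<1$, then $D<2$. If $s\ge1$, a cell is a single step.

Fix a small $\delta>0$ and group the cells into *blocks* of $\lceil\delta/\varepsilon\rceil$ cells. Call the first $\ell=\lceil\varepsilon^{-1/2}\rceil$ cells of each block its *pause*.

Define a comparison scheme $\tilde y_n$ with $\tilde y_0=y_0$ and position $\tilde X_n=x_0+h\sum_{k<n}\tilde p_k$. It has the same thermostat as Eq. (2). Its force is zero during each pause. For the rest of the block, the force is $F$ evaluated at the value of $\tilde X$ at the start of the block.

**Lemma 8.** *The Prokhorov distance between the laws of the trajectories $x$ and $\tilde X$ tends to zero when first $h,\tau\to0$, in the sense of the upper limit, and then $\delta\to0$.*

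The proof is in Appendix C.

We now identify the limit of $\tilde X$ for fixed $\delta$, by induction over the finitely many blocks. Suppose that at the start of a block the law of $\tilde y$ is within $o(1)$, in total variation, of a law with bounded relative entropy. This holds for the first block.

No sign changes during the pause. The displacement during it tends to zero in probability, because $\ell\varepsilon\to0$. Given the history up to the start of the block, the state at the end of the pause is within $\sum_ir_\ell(\tilde y^i)$ of $\bigotimes_im_{\theta_i}$ in total variation. The mean of this error tends to zero by Lemma 5 and uniform integrability. We may therefore replace that state by an exact sample.

For the rest of the block, the coordinates are conditionally independent chains under constant forces. Lemmas 6 and 7 give their limiting speeds and reversal times, along any convergent sequence of forces. Lemma 7 and the convexity of relative entropy also restore the induction hypothesis.

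Hence $\tilde X$ converges to the process of Eq. (3) with $\nabla U$ frozen at the start of each interval $[j\delta,(j+1)\delta)$. While this process and the Zig-Zag process agree, their rates differ by at most $C\delta$. Their laws are thus within $C\delta T$ in total variation. Letting $\delta\to0$ and using Lemma 8 proves the theorem. ∎

### 5. A general system without noise: proof of Theorem 2

**a) The isolated thermostat.** In the variables $(\log|p|,\xi)$, the function $-\log|I|$ is strictly convex and tends to infinity at infinity. Each level $I=a$ with $0<|a|<a_*$ is therefore one periodic orbit, with period $\mathcal T(a)$ analytic in $a$.

The vector field is $e^{(p^2+\xi^2)/2}(\partial_\xi I,-\partial_pI)$, so $dm=dI\,du/2\pi$. Thus $w=\mathcal T/2\pi$, and $\bar g(a)$ is the time average of $g$ over the orbit. Averaging $d\xi/du=p^2-1$ gives $\overline{p^2}=1$, and hence $|\bar p|\le1$. Also $\bar p\to\pm1$ as the orbit shrinks to the point $(\pm1,0)$.

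Polar coordinates show that $J(a)=\int_{I>a}p\,dm$. Consequently $J'=-w\bar p$ and $J(\pm a_*)=0$. For a smooth function $\Gamma$, Gaussian integration by parts gives

$$\int\Gamma'(I)\,\partial_pI\,dm=\int p\,\Gamma(I)\,dm=\int\Gamma'J\,da .$$

Therefore

$$
\overline{\partial_pI}=J/w,\qquad \kappa'(P(a))=\bar p(a). \tag{8}
$$

The integral defining $P$ converges at zero, since $w$ is integrable and $J(0)>0$. It diverges at $a_*$, because $J(a)\le\int_a^{a_*}w$, and likewise at $-a_*$. This proves the properties stated after Eq. (4). Under $m$, the variable $P$ has the bounded density $e^{-\kappa}$.

**b) The limiting equations.** Put $a_n^i=I(y_n^i)$. The thermostat conserves $I$, whose first two derivatives are bounded. Hence

$$a_{n+1}^i-a_n^i=hF_i(x_{n+1})\,\partial_pI(y_{n+1}^i)+O(h^2).$$

Together with Eq. (6), this shows that $(x,a)$ is tight. By Lemma 4, the one-time marginals of any limit are bounded by a constant times $e^{-U}dx\prod_iw(a^i)\,da^i$. In particular, each $a^i$ spends zero time at $0$.

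Apply Lemma 6 to $p$ and to $\partial_pI$. The factor $F_i(x_n)$ is handled by summation by parts, since its total variation is tight by Eq. (6). The averages in Eq. (8) are bounded and continuous away from zero. Every limit therefore satisfies

$$\dot x_i=\bar p(a^i),\qquad \dot a^i=F_i(x)\,J(a^i)/w(a^i).$$

Between zeros of $a^i$ we obtain $\dot P_i=F_i$. Thus $P_i$ is Lipschitz, and $a^i$ never reaches $\pm a_*$. The zeros form a null set of times, so Eq. (5) holds almost everywhere. The chain rule gives conservation of energy.

**c) Uniqueness.** Almost surely, a limit never has $P_i=F_i(x)=0$, and never has $P_i=P_j=0$ with $i\ne j$. To see this, take a time grid of mesh $\eta$. The first event forces $|P_i|\le C\eta^2$ at a grid point. The second forces $|P_i|,|P_j|\le C\eta$ at a grid point. By the density bound, each has probability at most $C(T/\eta)\eta^2$, which tends to zero with $\eta$.

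Along any other solution, Eq. (5) has local uniqueness. Where no $P_i$ vanishes, its vector field is locally Lipschitz. Where one $P_i$ vanishes, we have $F_i\ne0$ and can use $P_i$ as the independent variable. The equations for $t$, $x$ and the other momenta are then Lipschitz in these unknowns, and bounded and measurable in $P_i$.

Every subsequential limit is therefore the unique solution from its initial point. Since the initial density was arbitrary, existence and uniqueness hold almost everywhere. ∎

## V. Examples

Consider $d=1$ and $U\propto|x|^k$ with $k\ge2$. Following Appendix B of Ref. [1], let $\tau_{UU}$ be the time integral of the normalized equilibrium autocorrelation function of $U$, understood as an Abel limit.

Here $\langle U\rangle=\operatorname{Var}U=1/k$. For a function $B(x)$ homogeneous of degree $j\ge0$, integration by parts gives $\operatorname{Cov}(U,B)=j\langle B\rangle/k$. If the generator satisfies $\mathcal L\phi=1-kU$, the mean ergodic theorem gives $\tau_{UU}=\operatorname{Cov}(U,\phi)$.

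With $H=p^2/2+U$, direct differentiation verifies the following solutions. The Zig-Zag row is an instance of the variance formula of Bierkens and Duncan [14].

| Dynamics | $\phi$ | $\tau_{UU}$ |
|---|---|---|
| Langevin, friction $\gamma_L$ | $xp+\gamma_Lx^2/2+H/\gamma_L$ | $(\gamma_L\langle x^2\rangle+1/\gamma_L)/k$ |
| Andersen, frequency $\nu$ | $xp+\nu x^2/2+2H/\nu$ | $(\nu\langle x^2\rangle+2/\nu)/k$ |
| Zig-Zag, Eq. (3) | $\big(\theta x+\frac{k}{k+1}\lvert x\rvert U\big)/v$ | $2\langle\lvert x\rvert\rangle/(kv)$ |

### 1. The harmonic potential

For $U=\omega^2x^2/2$, the first two rows reproduce the minima $1/\omega$ and $\sqrt2/\omega$ of Ref. [1]. The third row gives $1/\omega$. Thus the limit in Theorem 1 matches optimally tuned Langevin dynamics at every frequency, with no parameter depending on $\omega$.

### 2. The quartic potential

For $U=x^4/4$ at $\beta=8$, the first two rows give the optimal parameters $\gamma_L\approx0.72$ and $\nu\approx1.02$. The numerical values in Table S1 of Ref. [1] are $0.7$ and $1.0$.

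The ratio of the Zig-Zag time to the optimal Langevin time is $\langle|x|\rangle/(v\langle x^2\rangle^{1/2})$. For the quartic potential it equals $2^{-1/4}/v\approx1.054$. For every $k$ it is at most $\sqrt3/(2v)<1.09$, because a symmetric unimodal law is a mixture of centered uniform laws.

These are correlation times of the limiting process. We do not claim that the limit $\tau\to0$ commutes with the infinite time integral.

## VI. Concluding remarks

The three thermostats that perform comparably in Ref. [1] separate at strong coupling. The Andersen and Langevin thermostats stop the motion. A massive NHC with any fixed positive noise on its auxiliary momenta becomes the Zig-Zag sampler. The massive noiseless chain of length one becomes a Hamiltonian system and acquires a conserved energy.

The theorems concern finite times and exact thermostat steps, and give no rate of convergence. For noiseless chains with $M\ge2$, Proposition 3 rules out freezing, but the limit remains undetermined. Our proof uses the noise twice, for the mixing in Lemma 5 and for the coupling in Lemma 8. Theorem 2 shows that it cannot be omitted in general.

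## Appendix A. Mixing of the isolated chain

We use Girsanov's theorem in the following form, for $\gamma>0$. Add an adapted drift $c$ to the $\xi$ equations. If $\int|c|^2du<\infty$ almost surely, the resulting law is absolutely continuous with respect to the original one. If $\int|c|^2du\le\alpha_0$, the relative entropy is at most $\alpha_0/4\gamma$, so the total variation distance is at most $(\alpha_0/8\gamma)^{1/2}$.

Let $y$ and $\tilde y$ have the same sign of $p$. Choose smooth deterministic functions $\lambda(u)$ and $e(u)\in\mathbb R^M$ that vanish near $u=1$ and satisfy

$$\lambda(0)=\log(\tilde p/p),\qquad e(0)=\tilde\xi-\xi,\qquad e_1=-\lambda'.$$

If $(p(u),\xi(u))$ solves Eq. (1) from $y$, then $(e^{\lambda}p,\xi+e)$ solves it from $\tilde y$, with a continuous extra drift in the $\xi$ equations only. The two paths agree at $u=1$. Hence $K_1(y,\cdot)\ll K_1(\tilde y,\cdot)$, and by symmetry these measures are equivalent.

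Doob's theorem [15] states that a Markov kernel with an invariant probability and mutually equivalent transition probabilities converges to that probability in total variation from every point. Applying it on each half-space gives $r_u\to0$. Monotonicity holds because Markov kernels contract total variation. This proves Lemma 5. ∎

## Appendix B. Proof of the averaging lemma

Truncating $p$ at $\pm R$ changes the sums before $\sigma$ by $O(1/R)$ in mean. It changes $\bar p$ by at most $\overline{p^2}/R=1/R$. We may therefore take $g$ bounded and, after subtracting $\bar g$, assume $\bar g=0$.

For $L\geq1$ put $j=\lceil L/s\rceil$ and $Ag=j^{-1}\sum_{k=1}^jK_{ks}g$. We first show that

$$
\lim_{L\to\infty}\ \limsup_{h,\tau\to0}\ \|Ag\|_{L^1(m)}=0. \tag{9}
$$

If $\gamma>0$, monotonicity of $r_u$ bounds the norm by $2\|g\|_\infty L^{-1}\int_0^Lm(r_u)\,du$, and Lemma 5 applies.

If $\gamma=0$ and $M=1$, pass to a subsequence with $s\to s_0<\infty$. For $s_0=0$, the function $Ag$ tends to a time average along the flow. For $s_0>0$, its limit points are averages along the time-$s_0$ map. The period $\mathcal T(a)$ is unbounded as $a\to0$, since $d\xi/du\ge-1$ and the amplitude of $\xi$ diverges. Being analytic and nonconstant, it makes $s_0/\mathcal T(a)$ irrational for almost every $a$. In both cases the averages tend to $\bar g=0$ as $L\to\infty$, which proves Eq. (9).

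Now divide the sum into groups of $j$ terms. Each group lasts a physical time $jh\le L\tau+h\to0$. Subtracting from each group its conditional expectation leaves martingale differences of total variance $O(jh)$. Incomplete groups contribute $O(jh)$.

If $y$ is the state just before a group, that conditional expectation differs from $jh\,Ag(y)$ by at most $jh\,\zeta(y)$, where $\zeta$ is bounded and tends to zero in $L^1(m)$. There are two cases.

- If $s\ge L$, then $j=1$. Take $\zeta=K_s\big(\sup_{|\eta|\le Ch}|g(p+\eta,\xi)-g(p,\xi)|\big)$ and use the invariance of $m$.
- If $s<L$, the group lasts at most $2L$ in thermostat time and receives total impulse $O(jh)$. For fixed noise and a starting point with $p\ne0$, the unkicked path stays in a compact subset of $\{p\ne0\}$. By Gronwall's inequality the kicked path converges to it, uniformly over the admissible kicks. Bounded convergence gives the claim.

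Uniform integrability transfers the smallness of $\zeta$ and $Ag$ from $m$ to the laws of the chain on $\{\sigma>n\}$. Letting $h,\tau\to0$ and then $L\to\infty$ proves Lemma 6. ∎

## Appendix C. Removing the dependence of the force on the path

We prove Lemma 8 by an asymptotic coupling, in the spirit of Ref. [16]. A small extra drift on the auxiliary momenta makes the comparison scheme follow the true one. We write $O_P$ for bounds in probability as $h,\tau\to0$. These bounds do not depend on $\delta$.

### 1. Construction

Fix a smooth $\psi\ge0$, supported in $(0,1)$, with integral one. Put $\Psi(u)=\int_0^u\psi$. Use the local thermostat time $u\in[0,D]$ in each cell, so that kicks occur at $u=s,2s,\dots,D$.

At the start of the cell suppose that $\tilde\xi=\xi$. For each coordinate put $r=\log(\tilde p(0)/p(0))$, and set

$$\tilde\xi_1=\xi_1+r\psi(u),\qquad \tilde\xi_j=\xi_j\quad(j\ge2).$$

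Let $\tilde p$ follow its own equation and receive the comparison kicks. Then $\tilde y$ solves the comparison scheme with the extra drift

$$c=b(y)-b(\tilde y)+r\psi'(u)\,(1,0,\dots,0),$$

and $\tilde\xi=\xi$ again at the end of the cell. The coupling *fails* if some ratio $\tilde p(0)/p(0)$ lies outside $[1/2,3/2]$. After failure we continue with $c=0$.

Write $E(u,u')=\exp(-\int_{u'}^u\xi_1)$, and let $f_j,\tilde f_j$ be the true and comparison forces. Before failure,

$$
\begin{aligned}
p(u)&=E(u,0)\,p(0)+h\sum_{js\le u}E(u,js)f_j,\\
\tilde p(u)&=e^{r(1-\Psi(u))}E(u,0)\,p(0)+h\sum_{js\le u}e^{-r(\Psi(u)-\Psi(js))}E(u,js)\tilde f_j .
\end{aligned}\tag{10}
$$

The initial discrepancy thus cancels by $u=1$.

### 2. Estimates in one cell

For cell $k$ define

$$G_k=\exp\Big(2\sup_{u\le\min(D,2)}|y(u)|\Big),\qquad z_k=\frac{\varepsilon}{\min_i|p^i(0)|},\qquad \rho_k=\max_i|r^i|,$$

with $G_{-1}=1$. Let $\Delta_k$ be the largest force difference in the cell. Put $G_k^*=G_k$ if $s<1$, and $G_k^*=1$ otherwise.

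If $s<1$, all factors $E^{\pm1}$ in the cell are at most $G_k$. If $s\ge1$, the only kick is at $u=D$, and $\tilde y=y$ on $[1,D)$. In both cases Eq. (10) gives

$$|\tilde p(D)-p(D)|\le C\varepsilon G_k^*(\Delta_k+\rho_k).$$

Put $\Lambda_k=2CG_k^*z_{k+1}$. It follows that

$$
\rho_{k+1}\le\Lambda_k(\Delta_k+\rho_k), \tag{11}
$$

and that the coupling does not fail at the next cell, provided the right side is at most one.

The forces are bounded, so the discrepancy at the start of cell $k$ is at most $C\varepsilon G_{k-1}$. Eq. (10) then gives $|\tilde p-p|\le C\varepsilon G_kG_{k-1}$ throughout the cell. The drift $c$ vanishes for $u>\min(D,2)$. Hence, before failure,

$$
\max_n|\tilde X_n-X_n|\le C\varepsilon^2\sum_kG_kG_{k-1},\qquad
\int|c|^2du\le C\sum_kG_k^2\rho_k^2+C\varepsilon^2\sum_k(G_kG_{k-1})^4. \tag{12}
$$

### 3. Estimates on the true scheme

By Itô's formula, $(1+|y|^2)^{1/2}$ has drift bounded above and a bounded diffusion coefficient. The kicks in one cell total $O(\varepsilon)$. Thus for every $\lambda>0$, the conditional mean of $G_k^\lambda$ given the start of the cell is at most $C_\lambda e^{2\lambda|y(0)|}$.

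Let $\mathbb E'$ and $\mathbb P'$ denote restriction to the event that $\sigma$ has not occurred by the start of cell $k$. Lemma 4 and Gaussian integration give

$$
\mathbb E'G_k^\lambda\le C_\lambda,\qquad \mathbb E'\big[G_k^\lambda\min(1,z_k^2)\big]\le C_\lambda\varepsilon,\qquad \mathbb P'(z_k>R)\le C\varepsilon/R .
$$

There are $O(1/\varepsilon)$ cells. Therefore both terms containing $\varepsilon^2$ in Eq. (12) are $O_P(\varepsilon)$, and $z_*=\max_kz_k=O_P(1)$. For any deterministic set $\mathcal A$ of cells,

$$\sum_{k\in\mathcal A}G_k^\lambda z_k^2=O_P(\varepsilon|\mathcal A|).$$

We claim that

$$
S_{\mathcal A}:=\sum_{k\in\mathcal A}G_{k+1}^2\Lambda_k^2=O_P(\varepsilon|\mathcal A|). \tag{13}
$$

For $s\ge1$ this is immediate. For $s<1$, Eq. (10) gives $|p(0)|\le G_k(|p(D)|+C\varepsilon)$ in each coordinate. Hence $z_{k+1}\le(1+Cz_*)G_kz_k$, and

$$G_{k+1}^2G_k^2z_{k+1}^2\le G_{k+1}^4z_{k+1}^2+(1+Cz_*)^2G_k^6z_k^2 .$$

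This proves Eq. (13). Write $S=O_P(1)$ for the sum over all cells. The sum $S_{\rm pause}$ over the pauses tends to zero in probability, because their total duration is $O(\varepsilon^{1/2}/\delta)$.

### 4. Solving the recursion

By Eq. (6) and Markov's inequality, with probability at least $1-C\delta-o(1)$ we have $h\sum|p_n|\le\sqrt\delta$ in every block. Intersect this event with $\{\sigma>(T+1)/h\}$ and with the event that the first bound in Eq. (12) is at most $\sqrt\delta$.

On this intersection, before failure, $\Delta_k\le\bar\Delta_k$. Here $\bar\Delta_k=C$ in the pauses and $\bar\Delta_k=C\sqrt\delta$ elsewhere. Put

$$\alpha^2=\sum_k\bar\Delta_k^2G_{k+1}^2\Lambda_k^2\le C\delta S+CS_{\rm pause}.$$

The recursion $\bar\rho_{k+1}=\Lambda_k(\bar\Delta_k+\bar\rho_k)$, with $\bar\rho_0=0$, has the solution

$$\bar\rho_k=\sum_{j<k}\bar\Delta_j\Lambda_j\Lambda_{j+1}\cdots\Lambda_{k-1}.$$

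We have $\bar\Delta_j\Lambda_j\le\alpha$. By the arithmetic–geometric mean inequality, a product of $n$ factors $\Lambda_j$ with distinct indices is at most $(S/n)^{n/2}$. Thus

$$\bar\rho_k\le\alpha\Phi(S),\qquad \Phi(S)=1+\sum_{n\ge1}(S/n)^{n/2}<\infty .$$

If $\alpha\Phi(S)\le1$, induction using Eq. (11) shows that the coupling never fails and that $\rho_k\le\bar\rho_k$. Moreover,

$$\sum_kG_k^2\rho_k^2\le2\alpha^2\big(1+S\Phi(S)^2\big).$$

Now $S$ is tight, and $\alpha\to0$ in probability when $h,\tau\to0$ and then $\delta\to0$. In this iterated limit, the failure probability tends to zero, and both $\int|c|^2du$ and $\max_n|\tilde X_n-x_n|$ tend to zero in probability.

Finally, fix $\alpha_0>0$ and switch off $c$ when $\int|c|^2du$ reaches $\alpha_0$. This changes the construction with vanishing probability. By Appendix A, the resulting law is within $(\alpha_0/8\gamma)^{1/2}$, in total variation, of the comparison scheme without extra drift. Since $\alpha_0$ is arbitrary, Lemma 8 follows. ∎

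## References

1. Z. Zhang, X. Liu, Z. Chen, H. Zheng, K. Yan and J. Liu, J. Chem. Phys. **147**, 034109 (2017), with supplementary material.
2. G. J. Martyna, M. L. Klein and M. Tuckerman, J. Chem. Phys. **97**, 2635 (1992).
3. M. Hijazi, D. M. Wilkins and M. Ceriotti, J. Chem. Phys. **148**, 184109 (2018); arXiv:1804.08913.
4. B. L. Holian, A. F. Voter and R. Ravelo, Phys. Rev. E **52**, 2338 (1995).
5. F. Legoll, M. Luskin and R. Moeckel, Arch. Ration. Mech. Anal. **184**, 449 (2007); Nonlinearity **22**, 1673 (2009).
6. L. T. Butler, arXiv:1702.02238 and arXiv:2107.06830.
7. A. A. Samoletov, C. P. Dettmann and M. A. J. Chaplain, J. Stat. Phys. **128**, 1321 (2007).
8. B. Leimkuhler, E. Noorizadeh and F. Theil, J. Stat. Phys. **135**, 261 (2009).
9. J. Frank and G. A. Gottwald, J. Stat. Phys. **143**, 715 (2011).
10. E. A. J. F. Peters and G. de With, Phys. Rev. E **85**, 026703 (2012).
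11. J. Bierkens, P. Fearnhead and G. Roberts, Ann. Statist. **47**, 1288 (2019).
12. A. Nishimura, Z. Zhang and M. A. Suchard, arXiv:2104.07694, Theorems 3.1 and 3.2.
13. C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).
14. J. Bierkens and A. Duncan, Adv. Appl. Probab. **49**, 791 (2017); arXiv:1607.08845.
15. A. Kulik and M. Scheutzow, Rend. Lincei Mat. Appl. **26**, 83 (2015).
16. M. Hairer, Probab. Theory Relat. Fields **124**, 345 (2002).
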